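# A Short Proof of the Finite Time Bounds for Sampling Based Fitted Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the PAC bound of Szepesvári and Munos (2005) for sampling based fitted value iteration. It covers every $p\ge1$, both of their distributional assumptions, and both fresh and reused samples. We treat a state and all its simulated transitions as one observation. The Monte-Carlo error then becomes a deterministic bias, and one sampling lemma serves both variants of the algorithm. Errors are propagated by a single sublinear operator. Two examples show that the covering number in the original statement needs correction, and we prove the corrected statement with explicit constants.

## 1. Introduction

This paper concerns *fitted value iteration* (FVI) for discounted Markovian Decision Problems (MDPs) that are accessed through a simulator. Theorem 5.1 of Szepesvári and Munos (2005), hereafter SM, says that FVI finds a nearly optimal policy from polynomially many samples if its function space is nearly closed under the Bellman-operator.

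The proof is sketched in SM and completed in (Munos & Szepesvári, 2008). Its statistical half controls the Monte-Carlo error at every sampled state. When the sample is reused, this control must be uniform over the function space, which takes a second sampling lemma. Its dynamic programming half, as in (Munos, 2007), bounds the error from above and below along different policy sequences. The two bounds are passed through a resolvent and normalized into a mixture of stochastic kernels. A version of this argument is still used in recent work (Haußmann et al., 2026).

The closest simplification we know is that of Chen and Jiang (2019). It treats fitted Q-iteration with squared loss, a finite function space and a uniform concentrability constant, so it does not yield the theorem of SM.

Our proof shortens both halves. We compare the sampled and exact Bellman-operators only in a population norm, where the comparison needs no uniform law. We also propagate absolute errors through one operator, which removes the two-sided bounds, the resolvent and the mixture kernels.

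The ingredients have precedents. Hu et al. (2020) treat inner Monte-Carlo averages as a bias in conditional stochastic optimization. Uniformity over pairs of functions is the usual way to handle reused data (Antos et al., 2008; Chen & Jiang, 2019). Our propagation argument is an operator form of Chen and Jiang's use of a maximizing policy, with bookkeeping close to that of Scherrer et al. (2012). The chain of inequalities in Section 8.1 reorders the one in SM.

## 2. Outline of the Algorithm, Results

Let $\mu$ be a distribution on the state space $\mathcal X$ and let $\mathcal A$ be the action set. A *block*
$$Z=\big(X,(R^a_j,Y^a_j)_{a\in\mathcal A,\,1\le j\le M}\big)$$
consists of a base point $X\sim\mu$ and, for each action $a$, $M$ independent reward and next-state pairs simulated from $(X,a)$. We write $\sigma$ for its law. A *sample* consists of $N$ independent blocks $Z_1,\dots,Z_N$. Put
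$$(\hat Tg)(Z)=\max_{a\in\mathcal A}\frac1M\sum_{j=1}^M\big[R^a_j+\gamma g(Y^a_j)\big].$$
Given a function space $\mathcal F$ and $V_0\in\mathcal F$, the algorithm computes
$$V_{k+1}\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{i=1}^N|f(X_i)-(\hat TV_k)(Z_i)|^p,\qquad 0\le k<K,$$
and returns a policy $\pi_K$ greedy for $V_K$. As in SM, minimizers are assumed to exist, and any of them may be chosen. The *multi-sample* variant draws a fresh sample for every $k$. The *single-sample* variant keeps one sample throughout.

We show that $\pi_K$ is $\epsilon$-optimal with probability at least $1-\delta$, for logarithmic $K$ and polynomial $N$ and $M$.

## 3. Preliminaries

Let $P(\cdot|x,a)$ be the transition kernel, $r(x,a)$ the mean reward and $\gamma\in(0,1)$ the discount factor.

**Assumption A0.** $\mathcal X$ is a measurable subset of a Euclidean space, $\mathcal A$ is finite, $r$ is measurable with $|r|\le R_{\max}$, and the random rewards lie in $[-\hat R_{\max},\hat R_{\max}]$.

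We assume A0 throughout and set
$$V_{\max}=R_{\max}/(1-\gamma),\qquad L=\hat R_{\max}+2V_{\max}.$$
The members of $\mathcal F$ are measurable and bounded by $V_{\max}$. As usual, suprema, covering numbers and chosen minimizers are taken to be measurable.

The Bellman-operator is
$$(TV)(x)=\max_a\Big\{r(x,a)+\gamma\int V(y)\,P(dy|x,a)\Big\}.$$
A policy is *greedy* for $V$ if it attains this maximum everywhere. A policy $\pi$ has reward $r^\pi$, kernel $P^\pi$ and value $V^\pi=r^\pi+\gamma P^\pi V^\pi$. The optimal value satisfies $V^*=TV^*\ge V^\pi$, and both values are bounded by $V_{\max}$. We write $E_p(h;\mathcal F)=\inf_{f\in\mathcal F}\|f-h\|_{p,\mu}$.

A *$\theta$-cover* of a class $\mathcal H$ on points $w_1,\dots,w_n$ is a subset of $\mathcal H$ that comes within $\theta$ of every member in the distance $\frac1n\sum_i|h(w_i)-h'(w_i)|$. Let $\mathcal N(\theta,\mathcal H,n,\nu)$ be the expected size of the smallest cover when the points are i.i.d. with law $\nu$. When $n$ is omitted, we mean the supremum over $n$.

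We use the same two concentration inequalities as SM. Let $W_1,\dots,W_n$ be i.i.d. with law $\nu$, and let the members of $\mathcal H$ take values in a common interval of length $\lambda$. Put $D(h)=|\frac1n\sum_ih(W_i)-\int h\,d\nu|$. For $t>0$,
$$\mathbb P(D(h)>t)\le2e^{-2nt^2/\lambda^2}\quad\text{for each }h\in\mathcal H,\tag{3.1}$$
$$\mathbb P\Big(\sup_{h\in\mathcal H}D(h)>t\Big)\le8\,\mathcal N(t/8,\mathcal H,n,\nu)\,e^{-nt^2/(128\lambda^2)}.\tag{3.2}$$
These are due to Hoeffding (1963) and Pollard (1984). For (3.2), see also Theorem 9.1 of (Györfi et al., 2002).

## 4. Approximating the Bellman-operator

For a function $h$ of a block, let $\|h\|_s$ be its $L^s(\sigma)$ norm and let $\|h\|_{s,N}=(\frac1N\sum_i|h(Z_i)|^s)^{1/s}$. Functions of the state are evaluated at the base point, so for them $\|\cdot\|_s=\|\cdot\|_{s,\mu}$.

Fix $1\le q\le p$ and $0<\eta\le L$, and put
$$\theta_s=\frac{\eta^s}{8sL^{s-1}},\qquad\kappa=16e^{-N(\eta/L)^{2p}/128},\qquad\mathcal F_{\hat T-}=\{f-\hat Tg:f,g\in\mathcal F\}.$$
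Define the excess empirical error
$$\Delta(f,g)=\|f-\hat Tg\|_{p,N}-\inf_{f'\in\mathcal F}\|f'-\hat Tg\|_{p,N},$$
so that $\Delta(V_{k+1},V_k)=0$. Call the sample *good for $g$* if
$$\|f-Tg\|_q\le E_p(Tg;\mathcal F)+\Delta(f,g)+5\eta\qquad\text{for all }f\in\mathcal F.\tag{4.1}$$

**Lemma 4.1.** *Suppose that*
$$M\ge8(L/\eta)^2\log\big(2|\mathcal A|(4L/\eta)^p\big).\tag{4.2}$$

*(i) For each fixed $g\in\mathcal F$, the sample is good for $g$ except with probability at most $\kappa\,\mathcal N(\theta_q,\mathcal F,N,\mu)$.*

*(ii) The sample is good for all $g\in\mathcal F$ at once except with probability at most $\kappa\,\mathcal N(\theta_p,\mathcal F_{\hat T-},N,\sigma)$.*

This lemma does the work of both sampling lemmas of SM. Their single-sample lemma stops at the covering number of $\mathcal F_{T-}=\{f-Tg:f,g\in\mathcal F\}$, although their theorem names only $\mathcal F$. The next lemma serves only to close that gap when the transitions are dominated by $\mu$.

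**Lemma 4.2.** *Suppose that $P(\cdot|x,a)\le C\mu$ for all $x,a$, and that $\mathcal N_0=\mathcal N(\eta/(16C),\mathcal F,\mu)$ is finite. There is a non-random $\mathcal G\subset\mathcal F$ with $|\mathcal G|\le\mathcal N_0$ such that, except with probability at most $16N|\mathcal A|\mathcal N_0e^{-M\eta^2/(512L^2)}$, every $V\in\mathcal F$ has a $g\in\mathcal G$ with*
$$\|TV-Tg\|_\infty\le\eta,\qquad\|\hat TV-\hat Tg\|_{p,N}\le3\eta.$$

## 5. Main Results

The theorem uses either of the two assumptions of SM. In both, necessarily $C\ge1$.

**Assumption A1.** $P(\cdot|x,a)\le C\mu$ for all $x$ and $a$.

**Assumption A2.** There are a distribution $\rho$ and numbers $c(m)$ with $\rho P^{\pi_1}\cdots P^{\pi_m}\le c(m)\mu$ for all $m\ge1$ and all policies $\pi_1,\dots,\pi_m$, and
$$C=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)<\infty.$$

**Theorem 5.1.** *Let $1\le q\le p$, $0<\epsilon<2V_{\max}$ and $0<\delta<1$. Assume A0, one of A1 and A2, and*
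$$d:=\sup_{V\in\mathcal F}E_p(TV;\mathcal F)\le\frac{(1-\gamma)^2\epsilon}{4C^{1/q}}.\tag{5.1}$$
*Put $\eta=(1-\gamma)^2\epsilon/(96C^{1/q})$. Let $M$ satisfy (4.2), and let*
$$K=\left\lceil\frac{\log\big(16V_{\max}/(\epsilon(1-\gamma))\big)}{\log(1/\gamma)}\right\rceil,\qquad N\ge128\Big(\frac L\eta\Big)^{2p}\log\frac{32K\mathcal N}\delta,$$
*where $\mathcal N$ is given by one of the following.*

- *(a) Multi-sample variant: $\mathcal N=\mathcal N(\theta_q,\mathcal F,N,\mu)$.*
- *(b) Single-sample variant: $\mathcal N=\mathcal N(\theta_p,\mathcal F_{\hat T-},N,\sigma)$.*
- *(c) Single-sample variant under A1, with $q=1$: $\mathcal N=\mathcal N_0^2$, provided that also $M\ge512(L/\eta)^2\log(32N|\mathcal A|\mathcal N_0/\delta)$.*

*Then, with probability at least $1-\delta$,*
$$\|V^*-V^{\pi_K}\|_\infty\le\epsilon\ \text{ under A1},\qquad\|V^*-V^{\pi_K}\|_{q,\rho}\le\epsilon\ \text{ under A2}.$$

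For $\epsilon\ge2V_{\max}$ or $\delta\ge1$ the conclusion is trivial. In (a) and (b), unlike in SM, $M$ does not depend on $N$, $\delta$ or $\mathcal F$.

### 5.1. The Original Statement

Take $q=1$ under A1 and $q=p$ under A2. Condition (5.1) and the conclusions are then exactly those of SM, and $K$ has the order they state.

The sizes $N$ and $M$ are polynomial in $1/\epsilon$, $\log(1/\delta)$, $V_{\max}$, $\hat R_{\max}$, $\log|\mathcal A|$ and $\log\mathcal N$. Here $p$ and $C$ count as constants, and powers of $1/(1-\gamma)=V_{\max}/R_{\max}$ count as powers of $V_{\max}$. SM need the same convention, since they apply their sampling lemmas at an accuracy of order $\eta$.

In every case SM print the covering number $\mathcal N(c\,\epsilon(1-\gamma)^2/C^{1/q},\mathcal F,\mu)$, with $c>0$ unspecified. Our results compare as follows.

| Variant | Assumption | What we prove | Comment |
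|---|---|---|---|
| Multi | A1, or A2 with $p=1$ | Printed form, $c=1/768$ | $c$ is absolute |
| Multi | A2, $p>1$ | Printed form, $c=(\eta/L)^{p-1}/(768p)$ | $c$ must depend on $\epsilon$ (Example 6.1) |
| Single | A1 | Printed form, $c=1/(1536C)$ | $c$ must depend on $C$ (Example 6.2) |
| Single | A2 | Case (b) | Printed form is false for every $c$ (Example 6.2) |

### 5.2. The Covering Number in Case (b)

If $g$ and $g'$ differ by at most $t$ on the sampled next states, then $|\hat Tg-\hat Tg'|\le t$ on every sampled block. Hence $\mathcal N$ in (b) is at most the square of the largest supremum-norm covering number of $\mathcal F$, at radius $\theta_p/2$, on $N(1+M|\mathcal A|)$ states.

For the compact Lipschitz parameterizations considered in SM, this is bounded independently of $N$, $M$ and $|\mathcal A|$. If $\mathcal F$ has pseudo-dimension $v$, its logarithm is $O(v\log(NM|\mathcal A|L/\theta_p))$ (Anthony & Bartlett, 1999, Theorem 12.2).

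Case (b) also recovers the bound in terms of $\mathcal F_{T-}$. Suppose that $\sup_g|\hat Tg-Tg|\le\theta/3$ on all $N$ blocks, outside an event of probability at most $\lceil2L/\theta\rceil^{-N}$. On the exceptional event, a grid on $[-L,L]^N$ gives a $\theta$-cover of size at most $\lceil2L/\theta\rceil^N$. Therefore
$$\mathcal N(\theta,\mathcal F_{\hat T-},N,\sigma)\le\mathcal N(\theta/3,\mathcal F_{T-},N,\mu)+1.$$
By (3.2) and a union bound, the supposition holds for an $M$ polynomial in $N$, $L/\theta$, $\log|\mathcal A|$ and $\sup_{x,a}\log\mathcal N(\theta/24,\mathcal F,P(\cdot|x,a))$.

## 6. Examples

These examples justify the last column of the table. They are not used in the proof of Theorem 5.1. Both exploit the freedom to choose any minimizer.

Let $\gamma=R_{\max}=\hat R_{\max}=1/2$, so that $V_{\max}=1$. The state space consists of $U=[0,1]$ and a few isolated points, including a start state $s$ and an absorbing state $o$. At $s$, a *safe* action leads to $o$ and a *costly* action has reward $-1/8$. All other rewards are zero. Thus $V^*=0$, and the costly action loses $1/8$ at $s$. Below, $S$ ranges over the finite subsets of $U$.

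We need one estimate. If $\mu(U)=\alpha>0$ and $\mathcal I$ is a class of indicators of subsets of $U$ that contains $0$, then
$$\mathcal N(5\alpha,\mathcal I,\mu)\le2.\tag{6.1}$$
To see this, let $J$ of the $n$ points fall in $U$. If $J\le5\alpha n$, then $\{0\}$ is a cover. Otherwise $2^J\le4^J2^{-5\alpha n}$ functions suffice, and $\mathbb E[4^J]2^{-5\alpha n}=(1+3\alpha)^n2^{-5\alpha n}\le1$.

**Example 6.1.** The costly action leads from $s$ to a uniform point of $U$. Every other transition leads to $o$. With $\alpha=(9\epsilon)^p\le1/2$, let
$$\rho=\alpha\delta_s+(1-\alpha)\delta_o,\qquad\mu=\alpha\,\mathrm{Unif}(U)+(1-\alpha)\delta_o.$$
Then A2 holds with $C=2$. Let $\mathcal F$ consist of $0$ and all $1_{U\setminus S}$, and let $V_0=1_U$. Every $Tg$ vanishes $\mu$-almost everywhere, so $d=0$.

All regression targets are zero. At each step we may therefore choose $1_{U\setminus S}$, with $S$ the base points in $U$. The greedy action at $s$ is then costly, and the $L^p(\rho)$ loss is $\alpha^{1/p}/8>\epsilon$ for all $K,N,M$. Yet $\mathcal N(5(9\epsilon)^p,\mathcal F,\mu)\le2$ by (6.1). So the radius in the theorem must be $O(\epsilon^p)$.

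**Example 6.2.** Consider the single-sample variant with $p=1$ and $\epsilon=1/9$. The costly action leads to an absorbing state $b$. From $U$ and from one further state $w$, both actions lead to a uniform point of $U$.

Fix $0<\beta\le1/12$ and $u\in\{0,\beta\}$. Let $\mu$ put mass $\beta$ on each of $b$ and $o$, mass $u$ uniformly on $U$, and the rest on $w$. Take
$$\mathcal F=\{t1_b+8\beta1_S:t\in[0,1],\ S\subset U\text{ finite}\}\cup\{\phi\},\qquad\phi=1_b+4\beta1_w,$$
and $V_0=1_b$. Since $Tg=\frac12g(b)1_b$ holds $\mu$-almost everywhere, $d=0$.

The functions $V_k=2^{-k}1_b$ are successive exact fits. For $K\le1$ they make the costly action greedy. For $K\ge2$, follow them up to $k=K-2$ and then choose
$$V_{K-1}=2^{1-K}1_b+8\beta1_S,$$
with $S$ the sampled next states in $U$. Almost surely $S$ contains no base point, so this fit is also exact.

The next targets equal $4\beta$ on $U\cup\{w\}$. All members of $\mathcal F$ have the same absolute error on $U$ and at $o$. At $w$, the function $\phi$ is exact and every other member errs by $4\beta$. At $b$, the error of $\phi$ is at most $1$. Writing $\hat\mu$ for the empirical law of the base points, $\phi$ is therefore the unique minimizer whenever
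$$\hat\mu(b)+4\beta(1-\hat\mu(w))<4\beta.$$
The left side has mean at most $\beta+12\beta^2\le2\beta$, so by Markov's inequality this has probability at least $1/2$. The costly action is greedy for $\phi$. Thus, for all $K,N,M$, the loss at $s$ exceeds $\epsilon$ with probability at least $1/2$.

If $u=0$, then A2 holds with $\rho=\delta_s$ and $C=1/\beta$. Since $\mu$ has finite support, the covering numbers of $\mathcal F$ and $\mathcal F_{T-}$ under $\mu$ are finite at every radius. The printed single-sample claim under A2 therefore fails for every $c$.

If $u=\beta$, then A1 holds with $C=1/\beta$. By (6.1) and a grid for $t$, $\mathcal N(80\beta^2,\mathcal F,\mu)$ is finite. So the radius must be $O(1/C^2)$, as it is in case (c).

## 7. Conclusions

The finite time bound for FVI follows from a bias estimate, a uniform law over blocks and a sublinear recursion. In this argument, reusing the sample changes only the class to which the uniform law is applied. Under A1 the required sample sizes can still be expressed through the covering numbers of $\mathcal F$ under $\mu$. Under A2 they cannot, because the algorithm may evaluate its iterates where $\mu$ has no mass.

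## 8. Appendix

### 8.1. Proof of Lemma 4.1

*Bias.* Fix $g\in\mathcal F$. Given $X$, each average in $\hat Tg$ has $M$ independent terms in $[-L,L]$, and its mean is the corresponding term in the maximum defining $(Tg)(X)$. By (3.1), a union bound over actions and (4.2),
$$\sigma\big(|\hat Tg-Tg|>\eta/2\big)\le2|\mathcal A|e^{-M\eta^2/(8L^2)}\le(\eta/(4L))^p.$$
Since $|\hat Tg-Tg|\le2L$, it follows that
$$\|\hat Tg-Tg\|_q\le\|\hat Tg-Tg\|_p\le\frac\eta2+2L\cdot\frac\eta{4L}=\eta.\tag{8.1}$$
This inequality does not involve the sample. It holds for every $g\in\mathcal F$, including one selected after seeing the sample.

*Uniform law.* Let $1\le s\le p$, and let $\mathcal H$ be a class of functions of a block, bounded by $L$. The map $y\mapsto|y|^s$ is $sL^{s-1}$-Lipschitz on $[-L,L]$, and $|y^{1/s}-z^{1/s}|\le|y-z|^{1/s}$ for $y,z\ge0$. So (3.2), applied to $\{|h|^s:h\in\mathcal H\}$ with $t=\eta^s$, gives
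$$\mathbb P\Big(\sup_{h\in\mathcal H}\big|\|h\|_{s,N}-\|h\|_s\big|>\eta\Big)\le\frac\kappa2\,\mathcal N(\theta_s,\mathcal H,N,\sigma).\tag{8.2}$$

For each $g$, choose $f_g\in\mathcal F$ with $\|f_g-Tg\|_p\le E_p(Tg;\mathcal F)+\eta$. For (i), apply (8.2) with $s=q$ to the translate $\mathcal F-\hat Tg$, which has the covering numbers of $\mathcal F$, and with $s=p$ to the single function $f_g-\hat Tg$. For (ii), apply it to $\mathcal F_{\hat T-}$ with $s=q$ and $s=p$, noting that $\theta_p\le\theta_q$.

In either case, outside an event of the stated probability, every $f\in\mathcal F$ satisfies
$$\begin{aligned}
\|f-Tg\|_q&\le\|f-\hat Tg\|_{q,N}+2\eta&&\text{by (8.1), then (8.2)}\\
&\le\|f_g-\hat Tg\|_{p,N}+\Delta(f,g)+2\eta&&\text{by }q\le p\text{ and the definition of }\Delta\\
&\le\|f_g-Tg\|_p+\Delta(f,g)+4\eta&&\text{by (8.2), then (8.1).}
\end{aligned}$$
The choice of $f_g$ gives (4.1). ∎

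### 8.2. Proof of Lemma 4.2

Put $\theta=\eta/(16C)$. Suppose $m$ members of $\mathcal F$ are pairwise more than $2\theta$ apart in $L^1(\mu)$. By the law of large numbers, they are also more than $2\theta$ apart on $n$ i.i.d. points, with probability tending to one. Every $\theta$-cover then has at least $m$ elements, so $m\le\mathcal N_0$. Let $\mathcal G$ be a maximal such family. Each $V\in\mathcal F$ has a $g\in\mathcal G$ with
$$\|TV-Tg\|_\infty\le C\|V-g\|_{1,\mu}\le2C\theta\le\eta.$$

Now let $\nu=P(\cdot|x,a)$. Draw points from $\mu$, accepting a point $y$ with probability $C^{-1}(d\nu/d\mu)(y)$. Given which draws are accepted, the accepted points are i.i.d. with law $\nu$. The waiting time for $M$ acceptances has mean $CM$, so it is at most $n=\lfloor2CM\rfloor$ with probability at least $1/2$. On that event, a $\theta$-cover on the first $n$ draws is a $2C\theta$-cover on the first $M$ accepted points. Hence
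$$\mathcal N(\eta/8,\mathcal F,M,\nu)\le2\mathcal N_0.$$

Condition on the base points. For each of the $N|\mathcal A|$ pairs $(X_i,a)$, apply (3.2) to the functions $(R,Y)\mapsto R+\gamma V(Y)$, $V\in\mathcal F$, with $t=\eta$ and $\lambda=2L$. Outside an event of the stated probability, $|\hat TV-TV|\le\eta$ on every block for every $V\in\mathcal F$. The triangle inequality then gives $|\hat TV-\hat Tg|\le3\eta$ on every block. ∎

### 8.3. Proof of Theorem 5.1

We first prove the deterministic propagation bound.

**Lemma 8.1.** *If A2 holds and $\|V_{k+1}-TV_k\|_{q,\mu}\le\zeta$ for $0\le k<K$, then*
$$\|V^*-V^{\pi_K}\|_{q,\rho}\le\frac{2\gamma C^{1/q}}{(1-\gamma)^2}\,\zeta+\frac{4\gamma^KV_{\max}}{1-\gamma}.$$
*Under A1 the same bound holds in the supremum norm.*

*Proof.* For bounded measurable $h\ge0$, define
$$(\Gamma h)(x)=\gamma\max_a\int h(y)\,P(dy|x,a).$$
This operator is monotone, subadditive and positively homogeneous, and $|TV-TV'|\le\Gamma|V-V'|$. Choosing maximizing actions shows that $\Gamma^mh=\gamma^mP^{\tau_1}\cdots P^{\tau_m}h$ for some policies $\tau_1,\dots,\tau_m$. Jensen's inequality and A2 therefore give
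$$\|\Gamma^mh\|_{q,\rho}\le\gamma^mc(m)^{1/q}\|h\|_{q,\mu}.\tag{8.3}$$

Put $e_k=|V^*-V_k|$, $\varepsilon_k=|V_{k+1}-TV_k|$ and $\ell=V^*-V^{\pi_K}\ge0$. Since $\pi_K$ is greedy,
$$\ell=(TV^*-TV_K)+\gamma P^{\pi_K}(V_K-V^{\pi_K}).$$
We thus have two recursions,
$$e_{k+1}\le\varepsilon_k+\Gamma e_k,\qquad\ell\le2\Gamma e_K+\Gamma\ell.$$
Iterating them, and using $e_0\le2V_{\max}$ and $\Gamma^n\ell\to0$, yields
$$\ell\le2\sum_{i\ge1}\Gamma^ie_K\le2\sum_{i\ge1}\sum_{j=0}^{K-1}\Gamma^{i+j}\varepsilon_{K-1-j}+\frac{4\gamma^KV_{\max}}{1-\gamma}.$$
At most $m$ pairs $(i,j)$ have $i+j=m$. By (8.3), the first term on the right has $L^q(\rho)$ norm at most
$$2\zeta\sum_{m\ge1}m\gamma^mc(m)^{1/q}\le\frac{2\gamma C^{1/q}}{(1-\gamma)^2}\,\zeta.$$
The last step is Jensen's inequality for the weights $(1-\gamma)^2m\gamma^{m-1}$, which sum to one.

Finally, A1 implies A2 with $c(m)=C$ and $\rho=\delta_x$, for every $x$. This gives the supremum-norm bound. ∎

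*Proof of the theorem.* The choice of $N$ gives $\kappa\mathcal N\le\delta/(2K)$. We claim that, with probability at least $1-\delta$,
$$\|V_{k+1}-TV_k\|_{q,\mu}\le d+12\eta\qquad\text{for all }k<K.\tag{8.4}$$
Since $\Delta(V_{k+1},V_k)=0$, this holds if each step's sample is good for $V_k$. In case (a), apply Lemma 4.1(i) conditionally on the earlier samples and take a union bound over $k$. In case (b), apply Lemma 4.1(ii) once.

In case (c), Lemma 4.1(i) makes the sample good for all $g\in\mathcal G$, except with probability at most $\kappa\mathcal N_0^2\le\delta/2$. The conclusion of Lemma 4.2 also fails with probability at most $\delta/2$. Outside these events, let $g\in\mathcal G$ correspond to $V_k$. Their targets differ by at most $3\eta$ in $\|\cdot\|_{p,N}$, so $\Delta(V_{k+1},g)\le6\eta$. Now (4.1) and $\|TV_k-Tg\|_\infty\le\eta$ give (8.4).

By (5.1), $d\le24\eta$. Lemma 8.1 with $\zeta=36\eta$, together with the choice of $K$, bounds the loss by $3\epsilon/4+\epsilon/4=\epsilon$. ∎
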